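# ONE TEST DIRECTION SUFFICES: A SHORT PROOF OF GLOBAL CONVERGENCE FOR GRADIENT-BASED CONTROLLER SWITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear system can be controlled by drawing one of finitely many feedback gains at random at every step. Anonymous (2027) proved, under a positivity assumption, that softmax policy gradient on the drawing probabilities obeys a global convergence bound. We give a shorter proof with the same hypotheses and a constant that is never larger. The proof does not compute the policy gradient. It tests the gradient against one vector, the ratio of the optimal distribution to the current one, using a single identity along the segment between the two. We also give short, self-contained proofs of the accompanying theorems on sampled gradients and mean-square stability. When the state cost is positive definite, the same test vector yields convergence without any condition on the growth of the logits.

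## 1 INTRODUCTION

Global convergence of policy gradient is usually proved by bounding the optimality gap in terms of the gradient norm. Fazel et al. (2018) did this for linear quadratic regulation, Agarwal et al. (2021) and Mei et al. (2020) for finite Markov decision processes, and Zaki et al. (2022) for softmax mixtures of given controllers. Anonymous (2027), called *the source paper* below, treats random switching among linear feedback gains. Its main result, Theorem 3, is a convergence bound for exact gradients. Its Theorems 5 and 7 add sampled gradients and a step-size rule that preserves stability.

The proof in the source paper is the only one we know for this theorem. It follows the plan of Mei et al. (2020) and Zaki et al. (2022). One calculation produces every coordinate of the gradient, here by differentiating a matrix Lyapunov equation through the softmax Jacobian. A second produces a performance-difference formula. The two expressions are then compared coordinate by coordinate.

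An older line of work moves along a mixture of two policies instead. Kakade & Langford (2002) introduced this device for conservative policy iteration. Scherrer & Geist (2013, Lemma 1 and the proof of Theorem 1) used it to analyze approximate local optima over convex sets of policies, and our identity (9) is the matrix form of their calculation. Bhandari & Russo (2024) likewise argue through policy-improvement directions. Our observation is that taking the logarithm of the mixture lets this one calculation replace all three steps above. The softmax constant then appears as the length of a test vector.

**Contributions.** First, we prove the main theorem at full strength from the definitions, in the three short steps of Appendix A.1. Second, we prove the other two guarantees, including unbiasedness of the gradient estimator, and at least double the certified step size. Finally, as a by-product on which nothing else depends, we remove the condition on the logits for exact gradients when the state cost is positive definite. No result of the source paper is used. Beyond elementary analysis and linear algebra, we need only the supermartingale convergence theorem, and only for sampled gradients.

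## 2 PROBLEM STATEMENT AND NOTATION

The plant is $x_{t+1}=Ax_t+Bu_t$, and gains $K_1,\dots,K_M$ are given. The input is $u_t=-K_{\sigma(t)}x_t$, where the indices $\sigma(t)$ are drawn from a distribution $p$, independently of each other and of $x_0$. Throughout, $\Sigma_0:=\mathbb E[x_0x_0^\top]$ is finite and positive definite. We write $\langle U,V\rangle:=\operatorname{Tr}(U^\top V)$. Quotients and logarithms of vectors are entrywise.

**Objective.** Fix $Q\succeq0$, $R\succ0$ and $\gamma\in(0,1)$. Put $F_m:=A-BK_m$ and $C_m:=Q+K_m^\top RK_m$. The cost is

$$
J(p):=\mathbb E\sum_{t\ge0}\gamma^tc_t,\qquad c_t:=x_t^\top C_{\sigma(t)}x_t. \tag{1}
$$

**Admissible distributions.** The matrix and the linear map

$$
C_p:=\sum_mp(m)C_m,\qquad T_pS:=\gamma\sum_mp(m)F_m^\top SF_m
$$

both depend linearly on $p$. Call $p$ *admissible* if the spectral radius of $T_p$ is less than one. This is the source paper's condition $\rho(\gamma\mathcal M_p)<1$, where $\mathcal M_p:=\sum_mp(m)F_m\otimes F_m$, because $T_p$ has matrix $\gamma\mathcal M_p^\top$.

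By independence, $\gamma^t\mathbb E[x_tx_t^\top]=(T_p^*)^t\Sigma_0$, where $T_p^*$ is the adjoint. For admissible $p$, define the occupancy and value matrices

$$
X_p:=(I-T_p^*)^{-1}\Sigma_0,\qquad P_p:=(I-T_p)^{-1}C_p.
$$

Expanding the inverses as geometric series gives $X_p\succeq\Sigma_0$, $P_p\succeq C_p$ and

$$
J(p)=\langle X_p,C_p\rangle=\langle\Sigma_0,P_p\rangle. \tag{2}
$$

The admissible set is open in the simplex. On it, $X_p$ and $J(p)$ are rational in $p$ and have no poles, so they are smooth. As in the source paper, $p^\star$ is an admissible minimizer and $J^\star:=J(p^\star)$. It may have zero entries.

**Softmax iterates.** Let $p_\theta(m):=e^{\theta_m}/\sum_je^{\theta_j}$ and $J(\theta):=J(p_\theta)$. Adding a constant to all logits leaves $p_\theta$ unchanged, so $\nabla J(\theta)\perp\mathbf 1$. The spread of a vector is $\Delta(v):=\max_mv_m-\min_mv_m$. For iterates $\theta_k$, write

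$$
p_k:=p_{\theta_k},\qquad g_k:=\nabla J(\theta_k),\qquad \delta_k:=J(\theta_k)-J^\star.
$$

The source paper assumes that the iterates stay in an admissible region where $J$ is $L$-smooth. We call such a run *$L$-smooth*. Like that paper, we use smoothness only in the form

$$
\delta_{k+1}\le\delta_k+g_k^\top(\theta_{k+1}-\theta_k)+\tfrac L2\|\theta_{k+1}-\theta_k\|_2^2. \tag{3}
$$

## 3 CONVERGENCE WITH EXACT GRADIENTS

### 3.1 The Main Theorem

For admissible $p_\theta$ and any distribution $q$, define the residual

$$
\Gamma_\theta(q):=(I-T_q)P_{p_\theta}-C_q. \tag{4}
$$

It is affine in $q$ and vanishes at $q=p_\theta$.

**Assumption 1 (Positive residual).** *At every iterate $\theta$, $\Gamma_\theta(p^\star)\succeq0$.*

This is Assumption 1 of the source paper, since with $P=P_{p_\theta}$ we have $\Gamma_\theta(p^\star)=-\sum_mp^\star(m)(C_m+\gamma F_m^\top PF_m-P)$.

Let $\bar\kappa$ be any constant such that $X_{p^\star}\preceq\bar\kappa X_{p_\theta}$ at the iterates. Since $X_{p_\theta}\succeq\Sigma_0$, the value $\lambda_{\max}(X_{p^\star})/\lambda_{\min}(\Sigma_0)$ always qualifies. Set

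$$
D(\theta):=\bar\kappa\big[1+(M-1)e^{\Delta(\theta)}\big],\qquad d(\theta):=\bar\kappa\,\|p^\star/p_\theta\|_2, \tag{5}
$$

and abbreviate $D_k:=D(\theta_k)$ and $d_k:=d(\theta_k)$.

**Theorem 1 (Exact gradients; Theorem 3 of the source paper).** *Let $\theta_{k+1}=\theta_k-\eta g_k$ be an $L$-smooth run satisfying Assumption 1, with $0<\eta\le1/L$. Then, for every $k_{\rm f}$,*

$$
\delta_{k_{\rm f}}\le\Big[\delta_0^{-1}+\frac\eta2\sum_{k<k_{\rm f}}d_k^{-2}\Big]^{-1}\le\Big[\delta_0^{-1}+\frac\eta2\sum_{k<k_{\rm f}}D_k^{-2}\Big]^{-1}, \tag{6}
$$

*where both bounds are read as zero if $\delta_0=0$. In particular, $J(\theta_k)\to J^\star$ if $\sum_kD_k^{-2}=\infty$, and $\delta_k=O(1/k)$ if $\Delta(\theta_k)$ is bounded.*

The outer bound in (6) is that of the source paper. The proof (A.1) rests on one identity for the cost along the segment from $p_\theta$ to $p^\star$. At the far end, the identity gives the optimality gap. At the near end, it gives the inner product of the gradient with $p^\star/p_\theta$. Assumption 1 compares the two.

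Table 1 lists what this replaces. The two proofs share the geometric series, the semidefinite comparison and the standard summation of reciprocal gaps.

*Table 1: Steps of the original proof and their replacements.*

| Step in the source paper (its appendix) | Here |
|---|---|
| Advantage matrices and their zero average (A.5) | Immediate from (4) |
| Softmax Jacobian (A.6) | Derivative of a logarithm |
| Differentiated Lyapunov equation and gradient formula (A.7) | Not needed; let $s\to0$ in (9) |
| Separate performance-difference lemma (A.8–A.9) | Put $s=1$ in (9) |
| Probability floor and coordinatewise gradient bounds (A.12–A.13) | Length of $p^\star/p_\theta$ |

### 3.2 Removing the Condition on the Logits

The test vector $p^\star/p_\theta$ is a negative multiple of the gradient of $\sum_mp^\star(m)e^{-\theta_m}$. That function can therefore serve as a potential (A.2).

**Theorem 2 (Unrestricted logits).** *In the setting of Theorem 1, suppose $Q\succ0$. Then $J(\theta_k)\to J^\star$, whether or not $\sum_kD_k^{-2}$ diverges. If $p^\star$ is the only admissible minimizer, then $\delta_k=O(1/k)$.*

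Theorem 2 covers cases that the original criterion misses. Take the scalar system with $A=B=0$, $Q=R=\Sigma_0=1$, $K_1=0$ and $K_2=1$. Then $J(\theta)=1+p_\theta(2)$ is globally smooth and $\Gamma_\theta(p^\star)=p_\theta(2)>0$, so Theorem 2 applies. Yet $D_k^{-1}\le p_k(2)=\delta_k=O(1/k)$, and so $\sum_kD_k^{-2}<\infty$.

Exponentials of negative logits were used earlier by Lattimore (2026) for bandits, together with conservation of the logit sum, and by Barzdukas et al. (2026) for softmax gradient flow. Here they are weighted by an optimal distribution that may be randomized.

## 4 CONVERGENCE WITH SAMPLED TRAJECTORIES

Let $e_m$ be the $m$th coordinate vector. A trajectory drawn under $p_\theta$ gives the likelihood-ratio estimate (Williams (1992))

$$
Z:=\sum_{i\ge0}(e_{\sigma(i)}-p_\theta)\sum_{t\ge i}\gamma^tc_t.
$$

Starting from a fixed $\theta_0$, let $\theta_{k+1}=\theta_k-\eta_k\widehat g_k$, where $\widehat g_k$ averages $Z$ over $N$ fresh independent trajectories drawn under $p_k$. Let $\mathcal F_k$ be the history before that batch.

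**Assumption 2 (Bounded variance).** *At every iteration, each trajectory satisfies $\mathbb E[\|Z-g_k\|_2^2\mid\mathcal F_k]\le\sigma_{\rm tr}^2$.*

**Theorem 3 (Sampled gradients; Theorem 5 of the source paper).** *Suppose the run is $L$-smooth, Assumptions 1 and 2 hold, and $D_k\le\bar D$ for a constant $\bar D$. Let the deterministic steps $\eta_k\in(0,1/L]$ satisfy $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Then $J(\theta_k)\to J^\star$ almost surely. Moreover, with $U:=\sum_{k<k_{\rm f}}\eta_k$ and $W:=\sum_{k<k_{\rm f}}\eta_k^2$,*

$$
\min_{k<k_{\rm f}}\mathbb E[\delta_k^2]\le\frac{2\bar D^2\delta_0}{U}+\frac{\bar D^2L\sigma_{\rm tr}^2}{N}\,\frac WU. \tag{7}
$$

Theorem 3 includes the source paper's schedule $\eta_k=a/(k+1)^\alpha$ with $0<a\le1/L$ and $\frac12<\alpha\le1$. Both conclusions come from one supermartingale (B.2). It is the construction of Robbins & Siegmund (1971), written out for this case.

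## 5 STABILITY-PRESERVING UPDATES

A distribution $p$ is *mean-square stable* if $\rho(\mathcal M_p)<1$. In that case $\mathbb E\|x_t\|_2^2\to0$, because $\mathcal M_p$ propagates the vectorized second moment.

**Theorem 4 (Stable steps; contains Theorem 7 of the source paper).** *Suppose $S\succ0$ and $\mathcal Q:=S-\sum_mp_\theta(m)F_m^\top SF_m\succ0$. Put $H:=\max_m\|F_m^\top SF_m\|_2$. For any $v\in\mathbb R^M$ and $\eta\ge0$, the distribution $p_{\theta-\eta v}$ is mean-square stable provided that*

$$
\eta H\Delta(v)<4\lambda_{\min}(\mathcal Q). \tag{8}
$$

The source paper requires $\eta H\|v\|_1<2\lambda_{\min}(\mathcal Q)$. Since $\Delta(v)\le\|v\|_1$, condition (8) allows steps at least twice as long. The proof (C.2) again differentiates one scalar function along one curve. The factor $4$ comes from the covariance inequality of Grüss (1935). Cohen & Fausti (2024, Theorem 5.1) give the corresponding sharp bound in total variation.

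## 6 CONCLUSION AND FUTURE WORK

The convergence theorem for softmax controller switching needs only one directional derivative, and the identity that supplies it also supplies the optimality gap. Like the original, our proof assumes smoothness along the run and positivity of the residual. We have not determined whether Theorem 2 extends to singular $Q$ or to sampled gradients.

## A PROOFS FOR CONVERGENCE WITH EXACT GRADIENTS

### A.1 Proof of Theorem 1

**The segment.** Fix an iterate $\theta$ and a distribution $q$. Put $p:=p_\theta$ and $r_s:=(1-s)p+sq$. The residual is affine and vanishes at $p$, so $(I-T_{r_s})P_p-C_{r_s}=s\,\Gamma_\theta(q)$. Whenever $r_s$ is admissible, pairing with $X_{r_s}$ and using (2) gives

$$
J(p)-J(r_s)=s\,\langle X_{r_s},\Gamma_\theta(q)\rangle. \tag{9}
$$

For small $s\ge0$, the distribution $r_s$ is admissible and has logits $\theta+\log(r_s/p)$, whose velocity at $s=0$ is $q/p-\mathbf 1$. Divide (9) by $s$ and let $s\downarrow0$. Since $\nabla J(\theta)\perp\mathbf 1$,

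$$
-\nabla J(\theta)^\top(q/p)=\langle X_p,\Gamma_\theta(q)\rangle. \tag{10}
$$

**Its two ends.** Take $q=p^\star$ and write $\Gamma:=\Gamma_\theta(p^\star)$. The matrices $\bar\kappa X_p-X_{p^\star}$ and $\Gamma$ are positive semidefinite, so their inner product is nonnegative. Hence (9) at $s=1$ and (10) give

$$
J(\theta)-J^\star=\langle X_{p^\star},\Gamma\rangle\le\bar\kappa\langle X_p,\Gamma\rangle=-\bar\kappa\,\nabla J(\theta)^\top(p^\star/p)\le d(\theta)\|\nabla J(\theta)\|_2. \tag{11}
$$

Also $d(\theta)\le D(\theta)$, because

$$
\|p^\star/p\|_2\le\sum_m\frac{p^\star(m)}{p(m)}\le\max_m\sum_je^{\theta_j-\theta_m}\le1+(M-1)e^{\Delta(\theta)}.
$$

**Descent.** By (3), $\eta\le1/L$ and (11),

$$
\delta_k-\delta_{k+1}\ge\frac\eta2\|g_k\|_2^2\ge\frac{\eta}{2d_k^2}\,\delta_k^2\ge\frac{\eta}{2d_k^2}\,\delta_k\delta_{k+1}. \tag{12}
$$

The last step uses $0\le\delta_{k+1}\le\delta_k$, which follows from the first. If $\delta_{k_{\rm f}}=0$, then (6) is trivial. Otherwise, divide (12) by $\delta_k\delta_{k+1}$ and sum over $k<k_{\rm f}$ to obtain (6). ∎

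### A.2 Proof of Theorem 2

By (12), $\delta_k$ is nonincreasing and $\sum_k\|g_k\|_2^2<\infty$. By (2), both $\lambda_{\min}(Q)\operatorname{Tr}X_{p_k}$ and $\lambda_{\min}(\Sigma_0)\operatorname{Tr}P_{p_k}$ are at most $J(\theta_0)$. Thus $X_{p_k}$ and $P_{p_k}$ are bounded, and so is $\Gamma_{\theta_k}(q)$ for each distribution $q$.

**Convergence.** Put $\Phi_k(q):=\sum_mq(m)e^{-\theta_{k,m}}$ and $z_k:=\sum_me^{\theta_{k,m}}$, so that $e^{-\theta_{k,m}}=1/(z_kp_k(m))$. For large $k$ we have $\eta\|g_k\|_2\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, together with (10), then gives

$$
\Phi_{k+1}(q)\le\big(1+\eta^2\|g_k\|_2^2\big)\Phi_k(q)-\frac\eta{z_k}\langle X_{p_k},\Gamma_{\theta_k}(q)\rangle. \tag{13}
$$

The product of the factors $1+\eta^2\|g_k\|_2^2$ is finite.

First take $q=p^\star$. By (11), the inner product in (13) is at least $\delta_k/\bar\kappa\ge0$. Hence $\Phi_k(p^\star)$ is bounded, and summing (13) gives $\sum_k\delta_k/z_k<\infty$.

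Suppose that $\delta_k\not\to0$. By monotonicity, $\sum_k1/z_k<\infty$. Now take $q$ uniform. The last term of (13) is absolutely summable, so $\Phi_k(q)$ is bounded, and every logit is bounded below. The logits have constant sum because $g_k\perp\mathbf 1$, so they are also bounded above. Then $z_k$ is bounded, contradicting $\sum_k1/z_k<\infty$.

**Rate.** Let $(\bar p,\bar P)$ be a limit point of the bounded sequence $(p_k,P_{p_k})$. Then $\bar P\succeq Q\succ0$ and $\bar P-T_{\bar p}\bar P=C_{\bar p}\succ0$. The criterion in C.1, applied to the matrices $\sqrt\gamma F_m$, shows that $\bar p$ is admissible. Therefore $\bar P=P_{\bar p}$ and $J(\bar p)=\langle\Sigma_0,\bar P\rangle=J^\star$.

If the minimizer is unique, it follows that $p_k\to p^\star$. The entries of $p^\star/p_k$ tend to one on the support of $p^\star$ and are zero elsewhere. So $d_k$ is bounded, and (6) gives $\delta_k=O(1/k)$. ∎

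## B PROOFS FOR CONVERGENCE WITH SAMPLED TRAJECTORIES

### B.1 Unbiasedness of the Estimator

Fix $\theta$ with $p_\theta$ admissible, and let

$$
j_t(\theta):=\gamma^t\mathbb E[c_t]=\langle\Sigma_0,T_{p_\theta}^tC_{p_\theta}\rangle.
$$

Conditioning on $\sigma(0),\dots,\sigma(t)$ writes $j_t$ as a finite sum in which only the weights $\prod_{i\le t}p_\theta(\sigma(i))$ depend on $\theta$. Since $\nabla\log p_\theta(m)=e_m-p_\theta$,

$$
\nabla j_t(\theta)=\sum_{i\le t}\mathbb E\big[\gamma^tc_t\,(e_{\sigma(i)}-p_\theta)\big].
$$

The expected norms of these $t+1$ integrands add up to at most $2(t+1)j_t(\theta)$.

Some power of $T_{p_\theta}$ has norm less than $1/2$, and this persists in a neighborhood of $\theta$. Thus $j_t$ decays geometrically, uniformly in that neighborhood. We may therefore differentiate $J=\sum_tj_t$ term by term and apply Fubini's theorem. This gives $\nabla J(\theta)=\mathbb E[Z]$. ∎

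### B.2 Proof of Theorem 3

By B.1, Assumption 2 and independence within the batch,

$$
\mathbb E[\widehat g_k\mid\mathcal F_k]=g_k,\qquad \mathbb E[\|\widehat g_k\|_2^2\mid\mathcal F_k]\le\|g_k\|_2^2+\sigma_{\rm tr}^2/N.
$$

Put $\mu:=1/(2\bar D^2)$ and $b:=L\sigma_{\rm tr}^2/(2N)$. From (3), $\eta_k\le1/L$ and (11),

$$
\mathbb E[\delta_{k+1}\mid\mathcal F_k]\le\delta_k-\frac{\eta_k}2\|g_k\|_2^2+b\eta_k^2\le\delta_k-\mu\eta_k\delta_k^2+b\eta_k^2.
$$

Consequently

$$
Y_k:=\delta_k+\mu\sum_{j<k}\eta_j\delta_j^2+b\sum_{j\ge k}\eta_j^2
$$

is a nonnegative supermartingale. The inequality $\mathbb E[Y_{k_{\rm f}}]\le Y_0$ yields $\mu\sum_{k<k_{\rm f}}\eta_k\mathbb E[\delta_k^2]\le\delta_0+bW$. Dividing by $\mu U$ proves (7).

Doob's convergence theorem states that a nonnegative supermartingale has a finite limit almost surely. On that event, the increasing sums $\sum_{j<k}\eta_j\delta_j^2\le Y_k/\mu$ converge, and hence so does $\delta_k$. Its limit is zero, because $\sum_j\eta_j\delta_j^2<\infty$ while $\sum_j\eta_j=\infty$. ∎

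## C PROOFS FOR STABILITY-PRESERVING UPDATES

### C.1 The Standard Lyapunov Criterion

*If $S\succ0$ and $\sum_mp(m)F_m^\top SF_m\prec S$, then $\rho(\mathcal M_p)<1$.*

*Proof.* The sum is at most $\lambda S$ for some $\lambda\in(0,1)$. By independence, the product $\Pi_t:=F_{\sigma(t-1)}\cdots F_{\sigma(0)}$ satisfies $\mathbb E[\Pi_t^\top S\Pi_t]\preceq\lambda^tS$. Taking traces shows that $\mathbb E\|\Pi_t\|_2^2\to0$. Hence $\mathcal M_p^t=\mathbb E[\Pi_t\otimes\Pi_t]\to0$. ∎

### C.2 Proof of Theorem 4

Fix a unit vector $x$. Put $w_m:=x^\top F_m^\top SF_mx\in[0,H]$ and

$$
f(s):=\sum_mp_{\theta-sv}(m)\,w_m.
$$

Differentiation gives $f'(s)=-\operatorname{Cov}(w_m,v_m)$, with $m$ drawn from $p_{\theta-sv}$. A random variable confined to an interval has standard deviation at most half its length. Cauchy–Schwarz therefore gives $|f'(s)|\le H\Delta(v)/4$. By (8),

$$
f(\eta)\le f(0)+\tfrac14\eta H\Delta(v)<x^\top(S-\mathcal Q)x+\lambda_{\min}(\mathcal Q)\le x^\top Sx.
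$$

This holds for every unit vector $x$, so C.1 applies to $p_{\theta-\eta v}$. ∎
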